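# Hardness of Deciding Exact Tensor Recovery from Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which sets of observed entries determine a low-rank tensor. The observed positions form a hypergraph. Is there a property of this hypergraph that decides exact recovery, as connectivity does for rank-one matrices? We show that from rank three on no such property can be tested efficiently, unless NP = RP. For every fixed rank $r\ge3$ and order $k\ge3$, deciding whether a hypergraph determines almost every real rank-$r$ tensor is complete for the universal theory of the reals, and hence coNP-hard. This holds already for symmetric third-order tensors with an orthogonal decomposition. Deciding whether a random tensor is determined with positive probability is hard for the existential theory of the reals, even for matrices. Computing that probability for third-order tensors is #P-hard. Since the reductions cannot choose any entry of the tensor, the proof has to solve two sub-problems. First, we make a hypergraph perform exact arithmetic on random factors. Next, we make the number of real completions depend on the sign of the result.

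## 1 Introduction

In many uses of multi-way data, the analyst does not choose which entries go missing. Before running a completion algorithm, one would like to know whether the surviving positions determine a low-rank tensor at all. These positions are the edges of a hypergraph. Jain and Oh [1], who proved an exact recovery guarantee for random samples, left open how recovery depends on this hypergraph. They related the rank-one case to linear equations over GF(2), and argued that propagation connectivity [2] is not the right criterion.

There is good reason to hope for an answer. In the analogous problem of recovering points from some of their pairwise distances, a graph determines either almost all point sets or almost none. A randomized polynomial-time test tells which [3, 4]. A substantial literature carries these methods over to matrices and tensors. We show that for tensors they cannot lead to an efficient characterization, unless NP = RP.

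**Problem formulation.** Fix an order $k$ and a rank $r$. A *pattern* is a set $\Omega\subseteq[n]^k$, given as a 0/1 array. It *recovers* a rank-$r$ tensor $T$ if $T$ is the only real tensor of CP rank at most $r$ that agrees with $T$ on $\Omega$. Equivalently, $T$ is the unique optimum of the rank minimization problem of [1]. We consider two distributions for $T$.

- In the *Gaussian model*, $T=\sum_{\ell=1}^r a^1_\ell\otimes\cdots\otimes a^k_\ell$ with independent standard Gaussian vectors.
- In the *orthogonal model*, which is the one simulated in [1], $T=\sum_{\ell=1}^r\sigma_\ell u_\ell^{\otimes k}$. The weights are fixed positive rationals, and $U=[u_1,\dots,u_r]$ is a uniformly random matrix with orthonormal columns. Patterns are closed under permuting indices.

The *recovery rate* of a pattern is
$$R(\Omega)=\mathbb P(\Omega\text{ recovers }T).$$
In the Gaussian model, $R(\Omega)=1$ is the usual notion of generic unique completability.

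The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities. Their complements form $\forall\mathbb R$. We have NP $\subseteq\exists\mathbb R$ and coNP $\subseteq\forall\mathbb R$.

**Notations.** Products, quotients and powers of vectors in $\mathbb R^r$ are entrywise. The all-ones vector is $\mathbf 1$. We write $\operatorname{tr}(x)=\sum_\ell x_\ell$, $x^\perp=\{y:\operatorname{tr}(xy)=0\}$, and $\langle x\rangle$ for the line spanned by $x$. A *formula* $f$ is built from variables $X_1,\dots,X_m$ and the constants $1,\frac12$ using $+,-,\times$. Its size is $|f|$. Constants, including those in $O(\cdot)$, may depend on $r$ and $k$. Throughout, $r\ge3$.

### 1.1 Reduction

A fully observed block of a tensor fixes the corresponding rows of its factors. We therefore work with equations in which some rows are known.

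A *system* has vertices in modes 1, 2 and 3, some of them *pinned*. Each of its edges contains one vertex of each mode. Mode $s$ has a distinguished pinned vertex $o_s$, its *anchor*. To *join* two vertices of different modes is to add the edge they form with the anchor of the remaining mode. A system is *bipartite* if mode 3 contains only $o_3$.

A *configuration* $p$ consists of a vector $\omega\in\mathbb R^r$ and a vector $p_v\in\mathbb R^r$ for each vertex, with $p_{o_s}=\mathbf 1$. It is *generic* if the coordinates of $\omega$ and of the non-anchor vectors are algebraically independent over $\mathbb Q$. A *solution* is a family $q_v\in\mathbb R^r$ that equals $p_v$ on pinned vertices and satisfies
$$\operatorname{tr}(\omega q_uq_vq_w)=\operatorname{tr}(\omega p_up_vp_w)\qquad\text{for every edge }uvw.\tag{1}$$
We call $p$ *determined* if $q=p$ is the only solution. The *displacement* of $v$ is $\delta_v=\omega(q_v-p_v)$. A pinned vertex and its vector are denoted by the same letter.

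All our systems contain a *base*, consisting of the anchors and pinned mode-2 vertices $b_1,\dots,b_r,x_1,\dots,x_m$. For generic $p$, write $\mathbf 1=\beta_1+\dots+\beta_r$, where $\beta_j$ is a nonzero multiple of $b_j$. Let $\alpha_1,\dots,\alpha_r$ be the basis dual to $\beta_1,\dots,\beta_r$ under $\operatorname{tr}(xy)$. The random inputs to our formulas are
$$\xi_i=\frac{\operatorname{tr}(x_i\alpha_1)}{\operatorname{tr}(x_i\alpha_2)},\qquad i\in[m].\tag{2}$$

We use two gadgets.

- To *lock* vertices $u,v$ of different modes, add $r$ new pinned vertices in the remaining mode and the $r$ edges they form with $u,v$. For generic $p$, these edges say exactly that $q_uq_v=p_up_v$.
- A *relay* is placed on distinct non-anchor vertices $u_1,u_2,u_3$, with $u_2,u_3$ in mode 1. Add new pinned mode-1 vertices $u_4,\dots,u_{r+1}$ and new unpinned vertices $s_1,\dots,s_r$, and join every $u_i$ to every $s_j$. The $s_j$ lie in mode 3 if $u_1$ lies in mode 2, and in mode 2 otherwise.

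Theorem 2.3 shows how to use relays to *confine* a displacement to a subspace that the system computes. The central construction is the following.

> **Algorithm 1: The sign test $A(f)$**
>
> 1. Input: a formula $f$ and the base.
> 2. Add a pinned vertex $a$ in mode 1 and pinned vertices $c,c'$ in mode 3.
> 3. Add unpinned vertices $y_1,y_2,y_3,z_2,z_3$, each in the mode given by its subscript.
> 4. Lock the pairs $y_1z_3$, $z_3y_2$, $y_1z_2$ and $z_2y_3$.
> 5. Confine $\delta_{y_1}$ to $\langle d\rangle$, where
> $$d=\frac{\mathbf 1+f(\xi)g^2}{a^2\kappa},\qquad g=\frac{c/c'}{\operatorname{tr}(c/c')},\qquad \kappa=\frac{p_{y_2}p_{y_3}}{p_{y_1}^2}.$$
> 6. Add the edge $y_1y_2y_3$ and output the system.

The output depends only on $f$, not on $p$. After Step 5 the solutions form a curve, along which the last edge is a cubic polynomial. This cubic is monotone when $f(\xi)\ge0$, whatever the other generic vectors are. When $f(\xi)<0$, it can take the observed value three times.

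### 1.2 Main Result

**Theorem 1.1.** *Fix a rank $r\ge3$.*

- *(a) For every $k\ge3$, in both models, deciding whether $R(\Omega)=1$ is $\forall\mathbb R$-complete.*
- *(b) For every $k\ge2$, in both models, deciding whether $R(\Omega)>0$ is $\exists\mathbb R$-hard.*
- *(c) For $k=3$, in the Gaussian model, computing $R(\Omega)$ to within $2^{-n}$ is #P-hard.*

The proof is in Section 2. The hardness in (a) and (b) persists if the orthogonal model is conditioned on the incoherence bound $\mu(T)=\sqrt n\max_{i,\ell}|U_{i\ell}|\le2$. The systems used for (a) have at most three solutions, so the difficulty does not come from telling finitely many completions from infinitely many.

Behind the theorem is the fact that the tensors recovered by a single pattern can form a very complicated set.

**Theorem 1.2.** *Consider the Gaussian model with $k=3$. Let $S=\{f_1\ge0,\dots,f_s\ge0\}\subseteq\mathbb R^m$ be defined by integer polynomials, and let $\varepsilon>0$. There is a pattern $\Omega$ that almost surely recovers $T$ when $\xi\in S$, and for which*
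$$\mathbb P(\xi\notin S\text{ and }\Omega\text{ recovers }T)<\varepsilon.$$
*Here $\xi$ is a rational function of the factors of $T$. Its law depends only on $m$ and $r$, and has a positive density.*

### 1.3 Consequences for Simulations

Recovery rates are usually estimated by drawing random instances. Even with an exact solver, such experiments can miss the difference between "always" and "not always".

**Corollary 1.3.** *In the Gaussian model with $k=3$, there is a constant $\gamma>0$ such that there are arbitrarily large patterns with $0<1-R(\Omega)\le2^{-2^{\gamma n}}$, and arbitrarily large patterns with $0<R(\Omega)\le2^{-2^{\gamma n}}$.*

### 1.4 Related Work

*Completion and rigidity:* Singer and Cucuringu [5] brought rigidity theory to matrix completion, and Király, Theran and Tomioka [6] developed its algebraic side. Whether a generic instance has finitely many completions can be tested in randomized polynomial time from the rank of a Jacobian. Uniqueness is more delicate. Jackson, Jordán and Tanigawa [7] showed that, for positive semidefinite matrices, it can differ between two generic instances on the same pattern. Garamvölgyi et al. [8] proved that high connectivity suffices for rectangular matrices, and noted that no characterization was known beyond rank one.

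*Tensors and hypergraphs:* Cruickshank et al. [9] extended the rigidity framework to hypergraphs and gave sufficient conditions for uniqueness. Hamaguchi and Tanigawa [10] showed that $(1+o(1))n\log n$ random entries determine a generic tensor of fixed rank. They also pointed out that uniqueness over the reals may not be the same for all generic tensors. Theorem 1.1(a) determines the complexity of the property studied in these papers, over the reals, at every rank $r\ge3$.

*Hardness results:* Distance geometry [11], matrix completion [12] and tensor rank [13] are known to be hard when numerical data are part of the input. Those reductions rely on specially chosen values. To our knowledge, no NP-hardness or coNP-hardness result was known for generic unique completability, where the input is the pattern alone.

*Techniques:* Arithmetic by sums and intersections of subspaces is due to von Staudt, and underlies the universality theorems of Mnëv [14] and Shor [15]. Our monotonicity argument is an elementary instance of the sign conditions for injectivity in [16]. The upper bound in Theorem 1.1(a) follows Koiran [17].

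## 2 Analysis of the Reduction

This section states the technical results and derives the theorems of Section 1 from them. Their proofs are in the appendix. The analysis has two parts: the linear gadgets that carry out arithmetic (Section 2.1), and the nonlinear tests that detect a sign (Section 2.2).

### 2.1 Linear Gadget Analysis

We first pass from systems to patterns.

**Lemma 2.1.** *Consider a system with $N$ vertices, bipartite if $k=2$. In either model one can construct in polynomial time a pattern $\Omega$ with $n=O(N)$ that has the following properties. Let $p_v$ be the factor row of $v$ divided by the row of its anchor, and let $\omega$ be the product of the anchor rows. Almost surely $p$ is generic, and $\Omega$ recovers $T$ if and only if $p$ is determined. Moreover, $R(\Omega)=1$ if and only if every generic configuration is determined, and $R(\Omega)>0$ if and only if some generic configuration is determined.*

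A relay imposes an exactly linear condition, even on large displacements.

**Lemma 2.2.** *Let $p$ be generic, and let $\sum_{i=1}^{r+1}\gamma_ip_{u_i}=0$, with $\gamma_1=1$, be the linear dependence in a relay. The $\gamma_i$ are nonzero and are determined by the values of the relay's edges. The relay's equations can be solved for $q_{s_1},\dots,q_{s_r}$ if and only if*
$$\gamma_1\delta_{u_1}+\gamma_2\delta_{u_2}+\gamma_3\delta_{u_3}=0\tag{3}$$
*and the relay determinant $\det(q_{u_1},\dots,q_{u_r})$ is nonzero. The solution is then unique and is rational in the data.*

Call a pair $uv$ of vertices in different modes *fixed* if it is locked or if both vertices are pinned. An edge $uvw$ through a fixed pair says that
$$\delta_w\in(p_up_v)^\perp.\tag{4}$$
An *expression* is a tree that builds a subspace from the hyperplanes in (4) by intersections and direct sums. For $i\ne j$, put
$$E_i=\langle\alpha_i\rangle,\qquad E_{ij}(t)=\langle\alpha_i-t\alpha_j\rangle.$$

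**Theorem 2.3 (Arithmetic).** *The following hold for generic $p$. All the constructions take polynomial time and do not depend on $p$.*

1. *Suppose that $V$ has an expression of size $N$, and let $y$ be an unpinned mode-1 vertex. One can add $O(N)$ vertices, together with relays and edges through fixed pairs, so that the new equations (3) and (4) are solvable exactly when $\delta_y\in V$. Their solution is then unique given $\delta_y$.*
2. *The line $E_{ij}(f(\xi))$ has an expression of size $O(|f|)$ that uses only the pairs $o_2o_3$, $b_jo_3$ and $x_io_3$. For expressions using only these pairs, part 1 keeps a bipartite system bipartite.*
3. *The line $\langle d\rangle$ in Algorithm 1 has an expression of size $O(|f|)$.*

We have no control over the coefficients in (3), but a sum of subspaces does not depend on them. Part 3 needs a tensor. It rests on the fact that the hyperplanes $(b_jc)^\perp$ encode entrywise multiplication.

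### 2.2 Sign Test Analysis

In the system $A(f)$, define
$$h=(\mathbf 1+f(\xi)g^2)(p_{y_1}/a)^2,\qquad \pi=\omega p_{y_1}p_{y_2}p_{y_3}.$$

**Theorem 2.4.** *For generic $p$, the solutions of $A(f)$ correspond bijectively to the real roots of*
$$t\Big(3\operatorname{tr}(h)+3t\operatorname{tr}(h^2/\pi)+t^2\operatorname{tr}(h^3/\pi^2)\Big).\tag{5}$$
*If $f(\xi)\ge0$, then $p$ is determined. It is not determined if*
$$\operatorname{tr}(h)\operatorname{tr}(h^3/\pi^2)<0.\tag{6}$$

Part (b) of the main theorem needs the opposite behavior: a second solution for *all* generic values of the auxiliary vectors. A winding number forces it.

**Theorem 2.5.** *From $f$ one can construct in polynomial time a bipartite system $B(f)$ with $O(|f|+m)$ vertices such that:*

1. *no generic configuration with $f(\xi)\ge0$ is determined;*
2. *if $f$ takes the value $-1$ on $\mathbb R^m$, then some generic configuration is determined.*

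### 2.3 Proof of Theorem 1.1

We begin with an observation about (6). If $f(\xi)<0$, then (6) holds on a nonempty open set of values of $a,c,c',p_{y_1},p_{y_2},p_{y_3}$. Indeed, choose $g$ of trace one with one very small and one very large entry, so that $h$ has entries of both signs. Choose $a$ so that $\operatorname{tr}(h)>0$. Finally, make $p_{y_2}$ very small in a coordinate where $h$ is negative.

**Hardness in (a) and (b).** Deciding whether strict inequalities $F_1>0,\dots,F_s>0$ have a common real solution is $\exists\mathbb R$-complete [15, 18]. Here the $F_i$ are integer polynomials with exponents written in unary. Given such a system, introduce new variables $Y_i$ and set
$$f=\sum_{i=1}^s(Y_i^2F_i-1)^2-1.\tag{7}$$
This has a formula of polynomial size. Wherever some $F_i\le0$, we have $f\ge0$. If the inequalities are feasible, then $f$ takes the value $-1$.

Suppose they are infeasible. By Theorems 2.4 and 2.5, every generic configuration of $A(f)$ is determined, and no generic configuration of $B(f)$ is.

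Suppose they are feasible. The $\xi_i$ can be given arbitrary real values by choosing the $x_i$. So (6) holds on a nonempty open set of configurations, and this set contains a generic one. Thus $A(f)$ has a generic configuration that is not determined. By Theorem 2.5, $B(f)$ has one that is. Lemma 2.1 now gives both reductions.

**Membership in (a).** We recall Koiran's argument. In both models $T$ is a function of a Gaussian vector in $\mathbb R^N$ with $N=O(n)$. In the orthogonal model this uses Gram–Schmidt. The set $Z$ of vectors for which recovery fails is defined by an existential formula of polynomial size. Being semialgebraic, it has positive measure exactly when it has interior.

For $z=(z_1,\dots,z_{N+2})\in(\mathbb R^N)^{N+2}$, let $\Psi(z)$ assert that $y+\epsilon z_j\in Z$ for all $j$, for some $y$ and some $\epsilon\ne0$. If $Z$ has interior, then $\Psi$ always holds. Otherwise $\Psi$ holds on a set of dimension at most
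$$N+1+(N+2)(N-1)<N(N+2).$$
By singly exponential quantifier elimination [19], this set lies in the zero set of a nonzero integer polynomial whose degree and coefficient bit length are at most $2^L$, with $L=\operatorname{poly}(n)$. Such a polynomial does not vanish at the point $z^*$ whose $i$-th coordinate is $2^{2^{3Li}}$. Polynomially many squarings define $z^*$. Hence $R(\Omega)<1$ is equivalent to $\Psi(z^*)$, an existential sentence of polynomial size.

**Proof of (c).** Attach several sign tests to one base. They share only pinned vertices, so the union is determined exactly when every test is.

For $k=3$, the anchor rows cancel in $c/c'$, in $p_{y_1}/a$ and in $\pi$. Given the rows of the base, the events (6) of different tests are therefore independent. Each has probability $\psi(f(\xi))$, for a function $\psi$ that depends only on $r$. By the opening observation, $\psi$ is positive on $(-\infty,0)$. It is lower semicontinuous by Fatou's lemma, so $\psi\ge\psi_0>0$ on $[-2,-1]$.

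We also use the following fact. A fixed nonzero rational function $G$ of a fixed number of standard Gaussians satisfies
$$\mathbb P\big(|G|\notin[\epsilon,1/\epsilon]\big)\le C\epsilon^{\theta}\qquad(0<\epsilon<1)\tag{8}$$
for constants $C,\theta>0$. This follows from the Carbery–Wright small-ball inequality [20] and Markov's inequality, applied to the numerator and denominator.

Counting the linear extensions of a partial order $\prec$ on $[m]$ is #P-complete [21]. Let $e$ be their number. For each pair $i\prec i'$ and each integer $j$ with $|j|\le L$, attach $L$ copies of $A(2^j(X_{i'}-X_i))$.

Given the other rows of the base, the $\xi_i$ are independent with a common Cauchy law. Hence $\xi$ respects $\prec$ with probability $e/m!$, and in that case all tests are determined. Otherwise some difference $\xi_{i'}-\xi_i$ with $i\prec i'$ is negative. Unless its modulus lies outside $[2^{-L},2^L]$, one of the factors $2^j$ moves it into $[-2,-1]$. Therefore
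$$0\le R(\Omega)-\frac e{m!}\le Cm^22^{-\theta L}+(1-\psi_0)^L.$$
For $L$ a large constant times $m^2$, the right side is less than $1/(4\,m!)$. After padding with pinned vertices, so is $2^{-n}$. Rounding recovers $e$. ∎

**Proof of Theorem 1.2.** Attach $L$ copies of each $A(f_i)$ to one base. Recovery holds almost surely when $\xi\in S$. When $\xi\notin S$, its conditional probability is at most $(1-\psi(\min_i f_i(\xi)))^L$, which tends to zero. Apply dominated convergence. ∎

**Proof of Corollary 1.3.** Apply (7) to the feasible inequalities $2X_1<1$, $X_i>0$ for $i\le m$, and $X_{i+1}<X_i^2$ for $i<m$. The patterns for $A(f)$ and $B(f)$ have $n=O(m)$. Failure for the first and success for the second both have positive probability. Each forces $0<\xi_m<2^{-2^{m-1}}$ almost surely. Now apply (8). ∎

### 2.4 Fundamental limit and hypergraph connectivity

At rank one, the connection to linear equations made in [1] is the whole answer. A pattern recovers a Gaussian rank-one tensor exactly when its homogeneous system over GF(2) has only the $2^{k-1}$ solutions that flip an even number of entire modes; see [10, 22].

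From rank three on, Theorem 1.1 limits every criterion that could take its place. Unless NP = coNP, no property with polynomial-size, efficiently verifiable certificates characterizes the hypergraphs with $R(\Omega)=1$. This covers propagation orders, packings of subhypergraphs and inductive constructions of polynomial length. The same holds for the hypergraphs with $R(\Omega)=0$, so there is no complete family of short obstructions in the style of a disconnecting cut. Unless NP = RP, there is also no randomized polynomial-time test for either property, such as a rank test on a stress matrix.

### 2.5 Open Problems and Future Directions

*Rank two.* Our arithmetic takes place in a projective plane and needs $r\ge3$. We do not resolve rank two. We also do not determine the complexity of $R(\Omega)=1$ for matrices, since Algorithm 1 uses all three modes.

*Coarse approximation.* Our reductions distinguish recovery rates that may be extremely close. We do not know the complexity of approximating $R(\Omega)$ to a constant additive error.

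## A Proofs for the Linear Gadget Analysis

### A.1 Proof of Lemma 2.1

If $k=2$, delete mode 3. If $k>3$, add modes $4,\dots,k$, each with an anchor, and append these anchors to every edge. Add pinned vertices until the modes have equal size and each contains at least $r$ pinned vertices.

**Gaussian model.** Let $B_s$ be the set of pinned vertices in mode $s$. The pattern consists of the edges and the block $B_1\times\dots\times B_k$. Let $P_s$ be the $n\times r$ factor matrix of mode $s$. The entry of $T$ at an edge is the right side of (1).

Suppose $T'$ has rank at most $r$ and agrees with $T$ on the block. Its mode-$s$ fibers span a space $L_s$ of dimension at most $r$. Almost surely the mode-$s$ fibers of the block span the column space of $P_s|_{B_s}$, which has dimension $r$. Restriction to $B_s$ is therefore an isomorphism from $L_s$ onto that space. So $L_s$ has a basis matrix $Q_s$ with $Q_s|_{B_s}=P_s|_{B_s}$.

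Both $T'$ and the tensor with factors $Q_1,\dots,Q_k$ lie in $L_1\otimes\dots\otimes L_k$. They agree on the block, and restriction to the block is injective on this space, so they are equal. If $T'$ also agrees with $T$ on the edges, then the rows of the $Q_s$, divided by their anchor rows, solve (1). Thus $T'=T$ whenever $p$ is determined.

Conversely, a solution $q$ gives a completion of rank at most $r$. If $q_v\ne p_v$, this completion differs from $T$, because the entries containing $v$ and $k-1$ pinned vertices determine the row of $v$.

**Orthogonal model.** Let $M$ be the total number of vertices. The index set consists of all the vertices and $2M$ further pinned indices, so $n=3M$. Let $B$ be the set of all pinned indices. Observe $B^k$ and every ordering of every edge. The factor row of $v$ is $(\sigma_\ell^{1/k}U_{v\ell})_\ell$.

As above, a completion has factors $Q_1,\dots,Q_k$ that are correct on $B$. For any permutation $\tau$ of $[k]$, give each vertex of mode $s$ its row in $Q_{\tau(s)}$. After normalization this solves (1). If $p$ is determined, all the $Q_s$ are therefore correct. Conversely, a second solution gives a second, symmetric completion.

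Let $X$ be the $M\times r$ block of $U$ indexed by the vertices. Let $U_0$ be a $2M\times r$ matrix of orthonormal discrete cosine vectors, whose entries have modulus at most $M^{-1/2}$. Every sufficiently small $X$ occurs: stack it on $U_0(I-X^\top X)^{1/2}$. The resulting tensor has $\mu(T)<2$.

The map $U\mapsto X$ is thus an analytic map on a connected manifold whose image has interior. It is a submersion almost everywhere, so $X$ has a density. Also, every nonempty open cone of matrices $X$ has positive probability, even after conditioning on $\mu(T)\le2$.

**Recovery rates.** In both models $p$ is almost surely generic. The determined configurations form a semialgebraic set defined over $\mathbb Q$. Hence each generic configuration is interior to this set or to its complement. Both sets are invariant under scaling all rows by a positive number, which only rescales $\omega$. So each has positive probability exactly when it contains a generic point. ∎

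### A.2 Proof of Lemma 2.2

The edge values form an $(r+1)\times r$ matrix
$$M=P_u\operatorname{diag}(\omega)P_s^\top$$
of rank $r$, where the rows of $P_u$ and $P_s$ are the $p_{u_i}$ and $p_{s_j}$. Its left kernel is spanned by $\gamma$. No $\gamma_i$ vanishes, since any $r$ of the $p_{u_i}$ are independent.

The equation $Q_u\operatorname{diag}(\omega)Q_s^\top=M$ can be solved for $Q_s$ exactly when $Q_u$ has the same column space as $M$. This means that $\gamma^\top Q_u=0$ and $Q_u$ has rank $r$. The first condition is (3), because $u_4,\dots,u_{r+1}$ are pinned. Given the first, the second says that the first $r$ rows of $Q_u$ are independent. Inverting them gives $Q_s$. ∎

### A.3 Proof of Theorem 2.3

Any two generic configurations are related by an isomorphism of the fields they generate. An expression that is valid for one is therefore valid for all.

**Part 1.** We use induction on the expression.

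- Let $V=(p_up_v)^\perp$. If neither $u$ nor $v$ is in mode 1, add the edge $yuv$. Otherwise add a vertex $w$ in the remaining mode, the edge $uvw$, and a relay on $w$, a new pinned mode-1 vertex, and $y$. Then (3) makes $\delta_w$ a fixed nonzero multiple of $\delta_y$.
- If $V=V_1\cap V_2$, confine $\delta_y$ to each subspace, using disjoint sets of new vertices.
- If $V=V_1\oplus V_2$, add mode-1 vertices $w_1,w_2$ and confine $\delta_{w_i}$ to $V_i$. Place a relay on $w_1,w_2,y$. The coefficients in (3) are nonzero, so it is solvable exactly when $\delta_y\in V$. Directness gives uniqueness.

**Part 2.** We have $E_i=\bigcap_{j\ne i}b_j^\perp$. Whenever $\operatorname{tr}(x\alpha_j)\ne0$,
$$x^\perp\cap(E_i\oplus E_j)=E_{ij}\!\left(\frac{\operatorname{tr}(x\alpha_i)}{\operatorname{tr}(x\alpha_j)}\right).\tag{9}$$
Since $\operatorname{tr}(\alpha_i)=1$, taking $x=\mathbf 1$ gives every $E_{ij}(1)$. Taking $x=x_i$ gives $E_{12}(\xi_i)$.

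For distinct $i,j,l$ and all real $s,t$,
$$E_{il}(st)=(E_{ij}(s)\oplus E_{jl}(t))\cap(E_i\oplus E_l).$$
With $s=1$ or $t=1$, this changes one subscript and preserves the scalar. As $r\ge3$, we can move a scalar between any two ordered pairs of subscripts. Subtraction is given by
$$\begin{aligned}
\langle\alpha_1-s\alpha_2-\alpha_3\rangle&=(E_{12}(s)\oplus E_3)\cap(E_{13}(1)\oplus E_2),\\
E_{32}(t-s)&=(\langle\alpha_1-s\alpha_2-\alpha_3\rangle\oplus E_{12}(t))\cap(E_2\oplus E_3).
\end{aligned}$$
Addition is $t-((1-1)-s)$. For $t\ne0$, inversion is $E_{12}(1/t)=E_{21}(t)$.

All these sums are direct for all values of the scalars. Each operation uses each operand once and adds $O(1)$ nodes, which gives the size bound. None of the pairs used has a vertex in mode 1. So part 1 places relays only on mode-1 vertices and adds nothing to mode 3.

**Part 3.** Consider the vectors $a,c,c',b_1c,\dots,b_rc$ and the four locked products. Each such vector $x$ is the product of a fixed pair, and $\operatorname{tr}(x\alpha_1)\ne0$ by genericity. Put $\hat x=x/\operatorname{tr}(x\alpha_1)$. Let $K$ be the field generated by the numbers $\operatorname{tr}(\hat x\alpha_j)$, and let
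$$W=K\beta_1+\dots+K\beta_r.$$
Then $W$ contains $\mathbf 1$ and every $\hat x$. By (9) and part 2, $E_{12}(t)$ has an expression for each $t\in K$.

We claim that $W$ is closed under multiplication. Write $\hat c\beta_j=\mu_j\widehat{b_jc}$ with $\mu_j\in\mathbb R$. The vectors $\widehat{b_jc}$ are independent over $\mathbb R$, so they form a $K$-basis of $W$. Summing over $j$ gives
$$\hat c=\sum_j\mu_j\widehat{b_jc}.$$
Since $\hat c\in W$, every $\mu_j$ lies in $K$. Hence $\hat cW\subseteq W$. The entries of $\hat c$ are distinct, so $\mathbf 1,\hat c,\dots,\hat c^{\,r-1}$ is a $K$-basis of $W$. The claim follows.

Multiplication by any $x\in W$ thus has a matrix over $K$ in the basis $\beta$. Consequently $\operatorname{tr}(x)\in K$, and $1/x\in W$ when $x$ has no zero entry. In particular $g\in W$. Also
$$\kappa=\frac{(p_{z_3}p_{y_2})(p_{z_2}p_{y_3})}{(p_{y_1}p_{z_3})(p_{y_1}p_{z_2})},\tag{10}$$
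so $W$ contains a nonzero multiple $e$ of $1/(a^2\kappa)$.

The line $\langle d\rangle$ is spanned by $\sum_it_i\alpha_i$, where
$$t_i=\operatorname{tr}(\beta_ie)+f(\xi)\operatorname{tr}(\beta_ieg^2).$$
These $2r$ traces lie in $K$. They have expressions that depend only on $r$, which we build into the reduction. We have $t_1\ne0$, because $a$ is generic and $\mathbf 1+f(\xi)g^2\ne0$. Finally,
$$\langle d\rangle=\bigcap_{i=2}^r\Big(E_{1i}(-t_i/t_1)\oplus\bigoplus_{j\ne1,i}E_j\Big).$$
This expression uses $f$ only $2(r-1)$ times. ∎

## B Proofs for the Sign Test Analysis

### B.1 Proof of Theorem 2.4

First omit the edge $y_1y_2y_3$. The locks hold exactly when $\rho=q_{y_1}/p_{y_1}$ has no zero entry and
$$q_{y_i}=\rho p_{y_i},\qquad q_{z_i}=p_{z_i}/\rho\qquad(i=2,3).$$
By Theorem 2.3, $\delta_{y_1}=td$ for some $t$, and every displacement occurring in (3) or (4) is a linear function of $t$. Substituting the definitions gives $\rho=\mathbf 1+th/\pi$.

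Let $\Delta(t)$ be the product of the entries of $\rho$ and all the relay determinants. This is a polynomial over $\mathbb Q(p)$ with $\Delta(0)\ne0$. By Lemma 2.2, there is exactly one solution $q(t)$ for each $t$ with $\Delta(t)\ne0$, and there are no other solutions. The value of the omitted edge is
$$\phi(t)=\operatorname{tr}\big(\pi(\mathbf 1+th/\pi)^3\big).$$
The polynomial $\phi(t)-\phi(0)$ is (5). It is nonzero, since $\operatorname{tr}(h)\ne0$ for generic $a$.

It remains to show that it shares no root with $\Delta$. Take a real $s$ transcendental over $\mathbb Q(p)$, and put $p'=q(s)$, keeping $\omega$. The configuration $p'$ is generic: a polynomial relation among its coordinates would hold identically in $s$, and hence at $q(0)=p$.

The configurations $p$ and $p'$ have the same pinned vectors, locked products and relay coefficients. By (10), they have the same $d$. The two polynomials associated with $p'$ are therefore $\Delta(s+t)$ and $\phi(s+t)-\phi(s)$. A common root would make $\phi(s)$ algebraic over $\mathbb Q(p)$, which is impossible. So the polynomials are coprime for $p'$. The field isomorphism between $\mathbb Q(p')$ and $\mathbb Q(p)$ shows that they are coprime for $p$. This proves the bijection.

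If $f(\xi)\ge0$, all entries of $h$ are positive, and
$$\phi'(t)=3\operatorname{tr}\big(h(\mathbf 1+th/\pi)^2\big)\ge0.$$
The nonconstant polynomial $\phi$ is then strictly increasing, so $t=0$ is the only real root of (5). If (6) holds, the quadratic factor of (5) has two nonzero real roots. ∎

### B.2 Proof of Theorem 2.5

**Construction.** Put
$$(\tau_1,\dots,\tau_6)=(-2,\,0,\,2,\,-1,\,1,\,3+2f(\xi)),$$
$$d_1=d_4=\alpha_2,\qquad d_2=d_5=\alpha_1,\qquad d_3=d_6=\alpha_1+\alpha_3.$$
Define linear forms by $\lambda_i(\sum_j\zeta_j\alpha_j)=\zeta_1-\tau_i\zeta_2$. Then $\lambda_i(d_i)\ne0$, and
$$\ker\lambda_i=E_{21}(-\tau_i)\oplus E_3\oplus\dots\oplus E_r.$$

Add to the base unpinned mode-1 vertices $y,y_1,\dots,y_6,w_1,\dots,w_6$. Confine $\delta_y$ to $E_1\oplus E_2$, each $\delta_{y_i}$ to $\langle d_i\rangle$, and each $\delta_{w_i}$ to $\ker\lambda_i$. Place a relay on $y,w_i,y_i$ for each $i$.

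Next add pinned mode-1 vertices $a_1,\dots,a_{r-2}$ and unpinned mode-2 vertices $z,z'$. Join both $z$ and $z'$ to every $a_j$. Join $z$ to $y_1,y_2,y_3$, and join $z'$ to $y_4,y_5,y_6$. The system is bipartite, and no edge contains $o_1$. We absorb $\omega$ into the other mode-1 vectors, so that $\omega=\mathbf 1$ in what follows.

**Reduction to two cubics.** Write $\delta_y=\zeta_1\alpha_1+\zeta_2\alpha_2$ and $\delta_{y_i}=t_id_i$. Modulo the pinned vectors of the $i$-th relay, write $p_{w_i}\equiv\rho_ip_y-\rho_i'p_{y_i}$. Equation (3) reads $\delta_{w_i}=\rho_i\delta_y-\rho_i'\delta_{y_i}$. Applying $\lambda_i$ gives
$$t_i=\theta_i\lambda_i(\zeta),\qquad \theta_i=\frac{\rho_i}{\rho_i'\lambda_i(d_i)}.$$
Thus the equations (3) and (4) have exactly one solution for each $\zeta\in\mathbb R^2$. Each $\theta_i$ is a ratio of two independent linear forms in $p_{w_i}$. So the $\theta_i$ are algebraically independent over the coordinates of all the other vectors, and they can be given arbitrary nonzero values by choosing the $p_{w_i}$.

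Use a bar for classes in the plane $\mathbb R^r/\operatorname{span}(a_1,\dots,a_{r-2})$, and $[\cdot,\cdot]$ for a determinant on that plane. Put $\bar q_i=\bar p_{y_i}+t_i\bar d_i$. Let $\eta_i=\operatorname{tr}(d_ip_z)$ for $i\le3$, and $\eta_i=\operatorname{tr}(d_ip_{z'})$ for $i\ge4$. Each triple of $d_i$ is independent, so the $\eta_i$ are algebraically independent over the coordinates of all vectors other than $p_z,p_{z'}$.

The edges at $z$ say that $\delta_z$ is a linear form on the plane that takes the value $-\eta_it_i$ at $\bar q_i$, for $i=1,2,3$. This requires
$$D(\zeta):=\eta_1t_1[\bar q_2,\bar q_3]+\eta_2t_2[\bar q_3,\bar q_1]+\eta_3t_3[\bar q_1,\bar q_2]=0.\tag{11}$$
If $[\bar q_1,\bar q_2]\ne0$, this condition is also sufficient, and $\delta_z$ is unique. Define $D'$ in the same way for $z'$. Both polynomials vanish at the origin. Their cubic parts are nonzero multiples of
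$$P=\lambda_1\lambda_2\lambda_3\qquad\text{and}\qquad Q=\lambda_4\lambda_5\lambda_6.$$

Let $\Delta(\zeta)$ be the product of the relay determinants and $[\bar q_1,\bar q_2][\bar q_4,\bar q_5]$. Then $\Delta(0)\ne0$, and $\Delta$ does not involve the $\eta_i$. Every solution of the system satisfies $D=D'=0$. Every real common zero with $\Delta\ne0$ gives exactly one solution.

**Part 1: a second zero.** If $f(\xi)\ge0$, then
$$\tau_1<\tau_4<\tau_2<\tau_5<\tau_3<\tau_6.$$
On a circle about the origin, $P$ and $Q$ have six simple zeros each, and these alternate. Hence $(P,Q)$ has winding number $\pm3$. So does $(D,D')$ on a large circle.

The linear parts of $D$ and $D'$ are generic combinations of $\lambda_1,\lambda_2,\lambda_3$ and of $\lambda_4,\lambda_5,\lambda_6$, respectively. They are therefore independent, and the winding number on a small circle is $\pm1$. It follows that $D$ and $D'$ have a real common zero $\zeta^*\ne0$.

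We must check that $\Delta(\zeta^*)\ne0$. Let $Z\subseteq\mathbb C^2\setminus\{0\}$ be the set where the coefficients of $\eta_1,\eta_2,\eta_3$ in (11) all vanish. Define $Z'$ likewise for $D'$.

At any $\zeta\ne0$, at least two of $t_1,t_2,t_3$ are nonzero. No $\bar q_i$ ever vanishes, since $\bar p_{y_i}$ and $\bar d_i$ are independent. So at a point of $Z$, the vectors $\bar q_1,\bar q_2,\bar q_3$ are parallel. The triples $(t_1,t_2,t_3)$ with this property form an algebraic set that misses the origin. It has dimension at most one, because $t_1$ determines $t_2$ and $t_3$.

The triples $(\theta_i\lambda_i(\zeta))_{i\le3}$ form a generic plane through the origin, which meets that set in finitely many points. Thus $Z$ is finite, and so is $Z'$. Scaling $\theta_4,\theta_5,\theta_6$ by a common factor dilates $Z'$ and leaves $Z$ unchanged. By genericity, $Z\cap Z'=\emptyset$.

Since $\eta_1,\eta_2,\eta_3$ are generic, $D$ vanishes identically on no component of the curve $\Delta=0$, and it vanishes at no point of $Z'$. Hence $\{\Delta=D=0\}$ is a finite set that avoids $Z'\cup\{0\}$. Since $\eta_4,\eta_5,\eta_6$ are generic, $D'$ has no zero on this set. Therefore $\Delta(\zeta^*)\ne0$, and $p$ is not determined.

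**Part 2: a unique zero.** We find special coefficients for which $D=D'=0$ has only the real solution $0$, and then perturb them.

Keep the $b_j$ and $a_j$ generic, and choose the $x_i$ so that $f(\xi)=-1$. Then
$$P(s,1)=s^3-4s,\qquad Q(s,1)=(s+1)(s-1)^2,$$
$$(2Q-P)(s,1)=s^3-2s^2+2s+2.$$
The last polynomial has positive derivative. It thus has a single real root $s_0$, which is simple. Put $\zeta^0=(s_0,1)$. As $P$ and $Q$ have no common root, neither vanishes at $\zeta^0$.

Choose $\eta_i=1$, $\theta_i=1/\lambda_i(\zeta^0)$ and $p_{y_i}=d_i-d_{i+1}$, with indices cyclic within each triple. Then $D$ is the determinant of the $3\times3$ matrix with rows
$$(\bar q_i,t_i)=(1+t_i)(\bar d_i,1)-(\bar d_{i+1},1).$$
The vectors $(\bar d_i,1)$ are independent, because the $a_j$ are generic. So $D$ is a nonzero multiple of $\prod_{i\le3}(1+t_i)-1$, and similarly for $D'$. The two equations become
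$$P(\zeta^0+\zeta)=P(\zeta^0),\qquad Q(\zeta^0+\zeta)=Q(\zeta^0).$$
At a real solution, $2Q-P$ vanishes at $\zeta^0+\zeta$, so $\zeta^0+\zeta=\nu\zeta^0$ for a real $\nu$. The first equation gives $\nu^3=1$, and hence $\zeta=0$.

This zero is nonsingular. Indeed, the gradient of $2Q-P$ at $\zeta^0$ is nonzero and orthogonal to $\zeta^0$, whereas $\nabla P(\zeta^0)\cdot\zeta^0=3P(\zeta^0)\ne0$.

The cubic parts have no common zero other than the origin. So under small changes of the coefficients, all real zeros stay in a fixed compact set. By compactness and the inverse function theorem, there is still only one. Generic configurations give coefficients arbitrarily close to the chosen ones, and their cubics always vanish at the origin. For such a configuration every solution has $\zeta=0$, and is therefore $p$ itself. ∎
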